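# The Price of Persistence: State Bounds for Block-Competitive Cache Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-miss competitiveness transfers persistence guarantees from LRU to cheaper replacement policies. We study how much replacement state such a transfer requires. Our results cover all deterministic finite-state policies that ignore addresses and do not move blocks between lines. For $1\le r\le k$, the smallest $k$-way policy with block-miss ratio $r$ relative to $k$-way LRU has
$$(k-r)\log_2\frac{k}{\log_2(r+1)}\pm O(k)$$
bits of state. Thus, halving the ratio $k$ guaranteed by NMRU costs asymptotically half the state of LRU. Moreover, any finite ratio requires $k/2-O(\log k)$ bits. Relative to LRU with $k-s+1\ge2$ ways, every ratio between $1$ and $s$ costs $k\log_2(k/s)\pm O(k)$ bits.

**Index Terms:** cache analysis, persistence analysis, block competitiveness, NMRU, lower bounds

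## I. Introduction

Useful bounds on a program's worst-case execution time (WCET) depend on useful bounds on its cache misses. Many of these come from *persistence analysis*. Under least-recently-used (LRU) replacement with $l$ ways, a block misses at most once if fewer than $l$ distinct blocks separate its consecutive accesses.

LRU supports particularly precise analyses [5], but a $k$-way cache set must store about $k\log_2k$ bits to implement it. Processors therefore often use cheaper policies. Building on work by Guan et al. [2], [3] and by Reineke and Grund [4], Kahlen and Reineke [1] introduced *block-miss competitiveness* to analyze such policies. A policy has block-miss ratio $r$ if every block misses at most $r$ times as often as under LRU, up to an additive constant.

Relative to LRU with the same associativity $k\ge3$, three points of the design space are known [1]:

- First-in, first-out (FIFO) uses $\log_2k$ bits and has no finite ratio.
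- Not most-recently-used (NMRU) uses $k$ bits and has ratio at most $k$.
- LRU uses $\log_2k!$ bits and has ratio $1$.

This leaves a basic design question open: *is there a policy that is much cheaper than LRU and yet preserves its persistence guarantees well?*

In this paper, we show that there is none among the deterministic, address-oblivious policies of the same associativity. For $1\le r\le k$, ratio $r$ costs
$$\Bigl(1-\frac rk\Bigr)\log_2\frac{k}{\log_2(r+1)}\pm O(1)$$
bits per line. As $k$ grows, every ratio $o(k)$ thus requires a $1-o(1)$ fraction of the bits of LRU. With a constant number of bits per line, the ratio is at least $k-O(k/\log k)$, so NMRU is asymptotically optimal.

| | | | | | | |
|---|---|---|---|---|---|---|
| First sequence | $a$ | $b$ | $c$ | $d$ | $a$ | $c$ |
| LRU(3), initially empty | • | • | • | • | • | ∘ |
| Second sequence | $c$ | $a$ | $b$ | $d$ | $a$ | $c$ |
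| LRU(3), initially empty | • | • | • | • | ∘ | • |

*Fig. 1. Hits (∘) and misses (•). Block $c$ is persistent in the first sequence, and block $a$ in the second.*

Figure 1 illustrates the reason. Suppose a policy holds $a,b,c$ and forgets which of the two initial orders it has seen. Suppose it then evicts $a$, followed by $b$. In the second sequence, the persistent block $a$ suffers a miss and moves into the line of $b$. This may raise the worst-case miss count associated with that line. The policy cannot offset this against the count of $c$, because $c$ remains persistent in the first sequence. We show that such confusions accumulate unless the policy remembers much of the access order.

Our contributions, all within the model of Section II, are the following:

- We show that any finite ratio relative to LRU($l$) requires $\Omega(l^2/k)-O(\log k)$ bits, and $k/2-O(\log k)$ bits if $l=k$.
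- For $l=k$, we determine the cost of every ratio up to $O(1)$ bits per line. A new family of policies attains the bound.
- For $l=k-s+1$, we show that ratio $r$ requires $\log_2(k/(r+s))-O(1)$ bits per line, which is tight for $r\le s$.
- We separate block-miss competitiveness from miss competitiveness. For $l=k$ and even $k$, miss ratio $k/2$ needs fewer than three bits per line, whereas block-miss ratio $k/2$ needs $(\frac12-o(1))\log_2k$.

## II. Preliminaries: Caches

We consider a single cache set with lines $[k]=\{1,\dots,k\}$ and an infinite supply of memory blocks. We use the automaton model of replacement policies from [6], [7].

A *policy* $P$ of associativity $k$ consists of

- a finite nonempty set $Q$ of *control states*,
- a *victim function* $v:Q\to[k]$, and
- a *transition function* $\delta:Q\times([k]\cup\{\mathrm{miss}\})\to Q$.

A *cache state* is a control state $q$ together with $k$ distinct blocks, one per line. An access to the block in line $x$ is a hit and leads to control state $\delta(q,x)$. An access to an uncached block is a miss. The block then replaces the contents of line $v(q)$, and the control state becomes $\delta(q,\mathrm{miss})$. In either case we say that the line now holding the block is *accessed*.

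Empty lines are represented by dummy blocks. Our lower bounds use only full caches, so they do not depend on how a policy fills empty lines.

The policy uses $\log|Q|$ *bits*, where logarithms are to base 2. The model includes LRU, FIFO, NMRU, tree-based PLRU, and deterministic variants of quad-age LRU. It excludes policies that are randomized, inspect addresses, bypass the cache, or move blocks between lines.

## III. Block Competitiveness and Its Cost

### A. Notation

Following [1], $m_P(p,\sigma)$ is the number of misses of $P$ on access sequence $\sigma$ from cache state $p$, and $m_{P,b}(p,\sigma)$ counts only the misses to block $b$. We write $i$ for the empty state of LRU.

A *gap* of $b$ is the part of $\sigma$ strictly between two consecutive accesses to $b$. Starting from $i$, an access hits in LRU($l$) exactly if it ends a gap with at most $l-1$ distinct blocks. Block $b$ is *$l$-persistent* in $\sigma$ if each of its gaps has at most $l-1$ distinct blocks.

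A block is *fresh* if it has been neither cached nor accessed so far. Throughout, $k\ge l\ge2$ and $r\ge1$ are integers, and constants in asymptotic notation are absolute. We repeatedly use that $t\log(k/t)=O(k)$ for $1\le t\le k$.

### B. Miss and Block-Miss Competitiveness

**Definition 1** (Block-Miss Competitiveness [1]). Policy $P$ is *$(r,c)$-block-miss-competitive* relative to LRU($l$) if, for all $p$, $\sigma$, and $b$,
$$m_{P,b}(p,\sigma)\le r\cdot m_{\mathrm{LRU}(l),b}(i,\sigma)+c.$$

*Miss competitiveness* [1], [4] is defined by the same inequality for the total numbers of misses.

**Definition 2** (Cost of a Ratio). $\mathrm{bits}(k,l,r)$ is the minimum of $\log|Q|$ over all policies of associativity $k$ that are $(r,c)$-block-miss-competitive relative to LRU($l$) for some $c$.

The constant $c$ may depend arbitrarily on the policy. All our upper bounds have $c=0$.

### C. General Properties

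Call $P$ *$(l,M)$-bounded* if $m_{P,b}(p,\sigma)\le M$ for every $p$ whenever $b$ is $l$-persistent in $\sigma$. The first lemma lets us work with this notion and disregard additive constants.

**Lemma 1** (Boundedness and Competitiveness).

a) An $(l,r)$-bounded policy is $(r,0)$-block-miss-competitive relative to LRU($l$).

b) If $P$ is $(r,c)$-block-miss-competitive relative to LRU($l$), then its restriction to some nonempty set of control states closed under $\delta$ is $(l,r+1)$-bounded.

*Proof.* a) Cut $\sigma$ before each LRU($l$) miss to $b$. There is no access to $b$ before the first cut, and $b$ is $l$-persistent in each later piece.

b) Restrict $P$ to a strongly connected component of its transition graph that no transition leaves. Suppose that an $l$-persistent block $b$ misses at least $r+2$ times in the restriction. Let $\tau$ be the part of the sequence that starts with the first of these misses and ends just before the $(r+2)$-th. Then $\tau$ contains $r+1$ misses to $b$, and $b$ is uncached both before and after $\tau$.

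After $\tau$, return to the control state in which $\tau$ began, using hits and misses to fresh blocks. None of these accesses is to $b$. The resulting cache state equals the one before $\tau$ up to a renaming of blocks that fixes $b$. We can therefore repeat the construction. After $t$ repetitions, $b$ has missed $t(r+1)$ times in $P$ and at most $t$ times in LRU($l$). This is a contradiction for $t>c$. ∎

The *victim sequence* $v_1,v_2,\dots$ of a control state lists the lines replaced by consecutive misses from that state. It does not depend on which blocks cause the misses. A *chase* first accesses a fresh block and then repeatedly accesses the block that was just evicted. Every access of a chase misses.

**Lemma 2** (Distinct Victims). In an $(l,M)$-bounded policy, every victim sequence contains at least $l$ distinct lines.

*Proof.* Otherwise an infinite chase involves at most $l$ blocks. All of them are $l$-persistent, and one of them misses infinitely often. ∎

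## IV. Cost of a Finite Ratio

FIFO is not block-miss-competitive [1, Theorem 1]. Our first theorem shows that, for $l=\Omega(k)$ and large $k$, neither is any other policy with $o(k)$ bits.

**Theorem 1** (Finite Ratio: Any Policy vs LRU($l$)). For every $r$,
$$\mathrm{bits}(k,l,r)\ge\frac{l(l-2)}{8k}-\log(k+1)
\quad\text{and}\quad
\mathrm{bits}(k,k,r)\ge\frac k2-2\log(k+1).$$

*Proof.* By Lemma 1, it suffices to consider an $(l,M)$-bounded policy with $N$ control states. An *initial set* is the set of lines in a finite, possibly empty, prefix of a victim sequence. There are at most $(k+1)N$ initial sets. Let $h=\lfloor l/2\rfloor$ and $u=l-h-1$.

We claim that for every set $H$ of $h$ lines there are two initial sets whose union avoids $H$ and has at least $u$ lines. Suppose that this fails for $H$. By Lemma 2, every victim sequence then meets $H$.

Start in any cache state. Call the blocks in $H$ and one uncached block *hot*. Call the other cached blocks and a second uncached block *cold*. Repeat the following round:

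1. Hit every line in $H$.
2. While the victim lies outside $H$, access the uncached cold block.
3. Access the uncached hot block.

Each round terminates. Throughout, the lines in $H$ hold hot blocks and the other lines hold cold blocks.

The lines replaced in step 2 of round $j$ form an initial set $U_j$ that avoids $H$. Hence $|U_j\cup U_{j+1}|\le u-1$. A cold block accessed in rounds $j$ and $j+1$ was, at the start of round $j$, either in one of these lines or uncached. So the two rounds access at most $u$ cold blocks.

Every round accesses all $h+1$ hot blocks. A gap of a hot block thus has at most $h+u=l-1$ distinct blocks, and all hot blocks are $l$-persistent. But one of them misses in every round. This contradicts boundedness and proves the claim.

A set of at least $u$ lines avoids at most $\binom{k-u}{h}$ sets $H$. Therefore
$$\bigl((k+1)N\bigr)^2\binom{k-u}{h}\ge\binom kh.$$
The first bound follows from $\binom{k-u}{h}/\binom kh\le(1-u/k)^h\le2^{-uh/k}$ and $uh\ge l(l-2)/4$. For $l=k$, we have $\binom{k-u}{h}=h+1\le k+1$ and $\binom kh\ge2^k/(k+1)$, which gives the second. ∎

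The final counting step is the one used for the subset-avoidance problem by Chakrabarti, Ghosh, and Stoeckl [10].

## V. Cost at Equal Associativity

### A. Lower Bound

**Theorem 2** (Lower Bound: Any Policy vs LRU($k$)). Let $n=k-r-1\ge1$. Every policy of associativity $k$ that is $(r,c)$-block-miss-competitive relative to LRU($k$) has at least
$$\left(\frac{n}{12\log(r+2)}\right)^{n}$$
control states.

We assign to each line the largest number of misses that a persistent block in it may already have suffered. We then pick a control state in which these numbers are extremal. As they are bounded, many of them coincide, and each coincidence forces the policy to remember part of the access order.

By Lemma 1, we may assume that the policy is $(k,r+1)$-bounded. A *history* for a control state $q$ and a line $x$ is an execution, from any cache state, such that

1. it ends in control state $q$ with some block $b$ in line $x$,
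2. $b$ is $k$-persistent in it, and
3. if $b$ was accessed, all blocks accessed since its last access are still cached.

The *weight* of the history is its number of misses to $b$. Appending hits to a history yields a history of the same weight for the new control state. Indeed, by condition 3, any new gap of $b$ contains only the $k-1$ other cached blocks.

Let $\lambda(q,x)$ be the largest weight of a history for $q$ and $x$. The empty execution is a history, so $\lambda(q,x)\in\{0,\dots,r+1\}$. Different lines may attain their maxima in different executions.

Choose a control state $q^*$ that maximizes
$$\Phi(q)=\sum_{x\in[k]}(k+1)^{\lambda(q,x)},$$
and call $\lambda(x)=\lambda(q^*,x)$ the *level* of $x$. An *order* $\pi$ lists every line exactly once. Let $q_\pi$ be the control state reached from $q^*$ by hitting the lines in this order.

**Lemma 3** (Equal Levels Force Memory). Let $q_\pi=q_{\pi'}$ and $\lambda(x)=\lambda(y)\le\lambda(z)$. Suppose that in $\pi$, line $x$ precedes $y$, and $y$ precedes or equals $z$. Then $x$ precedes $z$ in $\pi'$.

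*Proof.* Assume that $z$ precedes $x$ in $\pi'$, and let $j=\lambda(x)$. We construct a control state $q'$ with $\Phi(q')>\Phi(q^*)$.

Extend both $\pi$ and $\pi'$ by hits on all lines outside $\{x,y,z\}$, in increasing order. Call the results the *preparations* $\alpha$ and $\alpha'$. Both lead from $q^*$ to the same control state $q$.

- After $\alpha$, the least recently accessed line is $x$, followed by $y$.
- After $\alpha'$, the least recently accessed line is some $z'\in\{y,z\}$. In particular, $z'\ne x$ and $\lambda(z')\ge j$.

Let $v_1,v_2,\dots$ be the victim sequence of $q$. By Lemma 2 it contains every line, so there is a least $t$ with $\lambda(v_t)\ge j$. As levels are bounded, there is a least $u\ge t$ with $\lambda(v_{u+1})\le\lambda(v_u)$. Put $J=\lambda(v_u)\ge j$. Levels are below $j$ before index $t$ and strictly increase from $t$ to $u$. Hence:

- All of $v_1,\dots,v_{u+1}$ have level at most $J$.
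- Line $v_u$ does not occur among $v_1,\dots,v_{u-1}$.
- At least one of $x,y$ does not occur among $v_1,\dots,v_u$. Call it $w_0$.

From $q$, perform a chase of length $u+1$. Then hit all lines of level greater than $J$, in increasing order. Let $q'$ be the resulting control state. We may append either preparation, followed by these accesses, to any history for $q^*$. The final control state is always $q'$.

In such an execution, let $b_w$ be the block in line $w$ during the preparation. The appended accesses involve only $k+1$ blocks, namely $b_1,\dots,b_k$ and one fresh block. This gives the following criterion.

$(*)$ *Suppose that, at the end of the preparation, line $w$ was accessed less recently than line $a$. If $b_w$ is not accessed again before $b_a$ is, then the gap of $b_a$ that this access ends has at most $k-1$ distinct blocks.*

Note also that the first $f$ accesses of the chase can include $b_w$ only if $w\in\{v_1,\dots,v_{f-1}\}$.

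We will show that

a) $\lambda(q',a)\ge\lambda(a)$ for every line $a$ with $\lambda(a)>J$, and

b) $\lambda(q',v_{u+1})\ge J+1$.

a) Extend a history of weight $\lambda(a)$ for $q^*$ and $a$, using preparation $\alpha$. The chase does not replace line $a$, and $b_a$ is accessed during the final hits. Neither the chase nor the final hits access $b_{w_0}$. By $(*)$ with $w=w_0$, block $b_a$ remains $k$-persistent. Only hits follow its last access, so we obtain a history for $q'$ and $a$.

b) Extend a history of weight $J$ for $q^*$ and $a=v_u$. Block $b_a$ is evicted by access $u$ of the chase. It misses at access $u+1$ and enters line $v_{u+1}$, and only hits follow. It remains to choose the preparation so that $b_a$ stays $k$-persistent. By $(*)$, it suffices to have a line $w\notin\{v_1,\dots,v_{u-1}\}$ that was accessed less recently than $a$. There are three cases:

1. If $J>j$, then $a\notin\{x,y\}$. Use $\alpha$ and $w=w_0$.
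2. If $J=j$ and $a\ne x$, use $\alpha$ and $w=x$.
3. If $J=j$ and $a=x$, use $\alpha'$ and $w=z'$.

In the last two cases $u=t$, so $v_1,\dots,v_{u-1}$ have levels below $j$ and differ from $w$.

Line $v_{u+1}$ is not among the lines in a). Thus
$$\Phi(q')\ge(k+1)^{J+1}+\sum_{\lambda(a)>J}(k+1)^{\lambda(a)}>\Phi(q^*),$$
since the lines of level at most $J$ contribute at most $k(k+1)^J$ to $\Phi(q^*)$. This contradicts the choice of $q^*$. ∎

*Proof of Theorem 2.* There are $R=r+2$ possible levels, and $n=k-R+1$. The bound is trivial if $n<2\log R$. Otherwise let $g=\lfloor n/(2\log R)\rfloor$, so that
$$1\le g\le n/2\qquad\text{and}\qquad g\ge\frac{n}{4\log R}.$$

Go through the levels in increasing order, forming as many disjoint pairs within each level as possible. Stop as soon as there are $g$ pairs. This succeeds because the levels contain at least $\lceil(k-R)/2\rceil=\lfloor n/2\rfloor$ such pairs. Let $A$ be the set of paired lines, and let $2g_j$ of them have level $j$.

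Call a line outside $A$ *free* if its level is at least the largest level in $A$. Each lower level has at most one line outside $A$. So there are at least $k-2g-(R-1)=n-2g$ free lines.

Consider all orders of the form
$$L,\ G_0,\ x_1,y_1,\ G_1,\ x_2,y_2,\ \dots,\ x_g,y_g,\ G_g,$$
where

- $x_1,y_1,\dots,x_g,y_g$ is any enumeration of $A$ with $\lambda(x_t)=\lambda(y_t)$ for all $t$,
- $G_0,\dots,G_g$ are possibly empty increasing lists that partition the free lines, and
- $L$ is a fixed list of the remaining lines.

We claim that these orders lead to distinct control states. Let $\pi$ and $\pi'$ be two of them with $q_\pi=q_{\pi'}$. By Lemma 3 with $z=y$, they agree on the order within each level. Hence they have the same set of pairs $(x_t,y_t)$.

Let $(x,y)$ be such a pair, and let $z$ be another line with $\lambda(z)\ge\lambda(x)$. The pair is adjacent in both orders. By Lemma 3, applied in both directions, $z$ follows the pair in $\pi$ exactly if it does so in $\pi'$. This fixes the relative position of any two pairs, and that of any free line and any pair. So $\pi=\pi'$, as claimed.

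The number of admissible enumerations of $A$ is
$$\frac{g!}{\prod_jg_j!}\prod_j(2g_j)!\ \ge\ g!\prod_jg_j!\ \ge\ \frac{(g!)^2}{R^g},$$
because the multinomial coefficient $g!/\prod_jg_j!$ is at most $R^g$. The free lines can be distributed in at least $g^{n-2g}$ ways. With $g!\ge(g/e)^g$, we get
$$|Q|\ge\frac{g^n}{(e^2R)^g}.$$
Finally, $R\ge3$ gives $(e^2R)^g\le R^{3g}\le2^{3n/2}\le3^n$. Hence $|Q|\ge(g/3)^n\ge\bigl(n/(12\log R)\bigr)^n$. ∎

### B. Upper Bound

For $2\le r\le k$, we define a policy RANK($k,r$) that matches Theorem 2. Let
$$d=\min\{r,\lceil\sqrt k\rceil\}\qquad\text{and}\qquad n=k-r+d.$$
Every line has a fixed *rank*. There are $r-d$ *low* lines, with ranks $1,\dots,r-d$. The other $n$ lines are *high* and are spread evenly over the ranks $r-d+1,\dots,r$. As $n\ge d$, at most $2n/d$ lines share a rank.

A control state consists of one mark bit per line and an ordered partition of the high lines into nonempty *segments*. Two adjacent segments are *mergeable* if neither is the first segment, their lines all have the same mark bit, and no rank occurs in both. Control states satisfy the following conditions:

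- Some line is unmarked.
- The lines of a segment have distinct ranks and equal mark bits.
- Unmarked segments precede marked segments.
- No two segments are mergeable.

The victim is the unmarked low line of least rank. If all low lines are marked, it is the line of least rank in the first segment. In both cases the victim is unmarked.

An access to line $x$, whether a hit or a miss, updates the control state as follows:

1. Mark $x$. If $x$ is high, move it into a new last segment, and delete its old segment if that is now empty.
2. If all $k$ lines are marked, clear all marks.
3. While there is a mergeable pair, merge the first such pair.

These steps preserve the four conditions. Moreover, a line can move behind another one only by being accessed. We thus have the *recency property*: once a high line $x$ has been accessed, all lines in later segments have been accessed more recently than $x$.

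**Theorem 3** (Block-Miss Competitiveness: RANK($k,r$) vs LRU($k$)). For $2\le r\le k$, RANK($k,r$) is $(r,0)$-block-miss-competitive relative to LRU($k$) and uses at most
$$(k-r)\log\frac{k}{\log(r+1)}+O(k)$$
bits.

*Proof.* We show that successive misses to a $k$-persistent block $b$ place it in lines of strictly increasing rank. Competitiveness then follows from Lemma 1.

Let $b$ be accessed in line $x$ at time $t_0$, evicted at time $t_1$, and next accessed at time $t_2$. Some line $w$ is not accessed strictly between $t_0$ and $t_2$. Otherwise all $k$ blocks cached just before $t_2$ would occur in this gap.

Line $x$ gets marked at $t_0$ and is unmarked just before $t_1$. So the marks were cleared at some time in $[t_0,t_1)$. From then on $w$ stays unmarked, and no marks are cleared again before $t_2$. There are two cases:

1. *Line $x$ is low.* After $t_1$, line $x$ and all lines of smaller rank are marked. The victim at $t_2$ is unmarked and thus has greater rank.
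2. *Line $x$ is high.* Then all low lines are marked at $t_1$, so $w$ is high. Just before $t_1$, line $x$ lies in the first segment, and by the recency property so does $w$. This segment retains $w$ until $t_2$, so it remains first and gains no lines. The victim at $t_2$ belongs to it. As $x$ had its unique least rank and left it at $t_1$, that victim has greater rank.

It remains to count the control states. Fix the marks, in one of at most $2^k$ ways, and the number $g\le n$ of segments $S_1,\dots,S_g$. Among the disjoint pairs $(S_2,S_3),(S_4,S_5),\dots$, at most one has differing marks. In each of the others, some rank occurs in both segments. There are thus at least $f=\max\{0,\lfloor(g-3)/2\rfloor\}$ such pairs, where $g/2-2\le f\le g/2$.

The partition is determined by choosing $f$ of these pairs, two lines of equal rank for each pair, and a segment for each remaining line. Using $(n/g)^g\le2^n$, the number of partitions is at most
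$$2^n\Bigl(\frac{2n^2}{d}\Bigr)^fg^{n-2f}
=2^{n+f}\Bigl(\frac ng\Bigr)^{2f}g^nd^{-f}
\le2^{3n}d^2\cdot g^nd^{-g/2}.$$
Over all real $g>0$, the maximum of $g^nd^{-g/2}$ is $\bigl(2n/(e\ln d)\bigr)^n$. Summing over $g$ and the marks gives
$$\log|Q|\le n\log\frac{n}{\log d}+O(k)\le(k-r)\log\frac{k}{\log d}+d\log k+O(k).$$
The theorem follows from $d\log k=O(k)$ and $\log d\ge\frac12\log r\ge\frac14\log(r+1)$. ∎

The increasing-rank argument is modeled on the analysis of NMRU by Guan et al. [2] and by Kahlen and Reineke [1, Theorem 5], in which a persistent block moves to ever higher positions. The segments allow many lines to share a rank.

**Corollary 1** (Cost of a Ratio: Equal Associativity). For $1\le r\le k$,
$$\mathrm{bits}(k,k,r)=(k-r)\log\frac{k}{\log(r+1)}\pm O(k).$$
For large $k$, this quantity is $\Theta(k+(k-r)\log k)$.

*Proof.* The upper bound is attained by LRU for $r=1$ and by Theorem 3 otherwise. The lower bound is trivial for $r\ge k-1$. For smaller $r$, take logarithms in Theorem 2 and use $n\log(k/n)=O(k)$ for $n=k-r-1$. The last statement follows by combining this with Theorem 1. ∎

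## VI. Cost with Additional Lines

Quantitative cache analysis also exploits persistence at associativities $l<k$. In this section, let $s=k-l+1$.

**Theorem 4** (Lower Bound: Any Policy vs LRU($l$)). Every policy of associativity $k$ that is $(r,c)$-block-miss-competitive relative to LRU($l$) has at least
$$\frac{(l-2)!}{(r+s+2)^{l-2}}$$
control states.

The proof is by induction. Hitting one line after every other access turns a policy into one with one line fewer. We show that this is possible for many lines, and that the resulting policies share few control states.

*Proof.* Fix $s$ and $M$. We show by induction on $l$ that an $(l,M)$-bounded policy of associativity $k=l+s-1$ has at least $(l-2)!/(M+s+1)^{l-2}$ control states. Lemma 1 then gives the theorem, with $M=r+1$. The case $l=2$ is trivial, so let $l\ge3$.

For a line $x$, consider the executions, from any cache state, that end with an access to an $l$-persistent block $b$ and leave $b$ in $x$. Let $\kappa(x)\in\{0,\dots,M\}$ be the largest number of misses to $b$ in such an execution. Call an execution that attains it a *witness* for $x$. Let $T_x\ne\emptyset$ be the set of final control states of these witnesses.

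Let $W(q)$ list the first $l-1$ distinct lines of the victim sequence of $q$, in order of first occurrence. They exist by Lemma 2. We will show that

a) if $q\in T_x$ and $x$ precedes $y$ in $W(q)$, then $\kappa(y)>\kappa(x)$,

b) every control state lies in at most $M+s+1$ of the sets $T_x$, and

c) for at least $l-2$ lines $x$, there is an $(l-1,M)$-bounded policy of associativity $k-1$ with set of control states $T_x$.

Then $(M+s+1)|Q|\ge\sum_x|T_x|\ge(l-2)\cdot(l-3)!/(M+s+1)^{l-3}$, which completes the induction.

a) Take a witness for $x$, with block $b$, that ends in $q$. Continue with a chase until the victim is $y$ for the first time. If the chase would access $b$ before then, access a second fresh block instead and continue the chase. Once the victim is $y$, access $b$.

Since $x$ precedes $y$, block $b$ has been evicted. So this access misses and places $b$ in $y$. The new gap contains at most two fresh blocks. Its other blocks were originally in lines other than $x$ that precede $y$ in $W(q)$, and there are at most $l-3$ such lines. Hence $b$ remains $l$-persistent, and $\kappa(y)\ge\kappa(x)+1$.

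b) Exactly $s$ lines lie outside $W(q)$. By a), the lines $x$ in $W(q)$ with $q\in T_x$ have distinct values $\kappa(x)$, so there are at most $M+1$ of them.

c) Call $x$ *stable* if $v(q)\ne x$ for all $q\in T_x$. At least $l-2$ lines are stable. To see this, suppose that some line is unstable, and take an unstable $x$ with the largest $\kappa(x)$. It comes first in $W(q)$ for some $q\in T_x$. By a), the other $l-2$ lines of $W(q)$ have larger values and are therefore stable.

For stable $x$, define a policy $P_x$ on the lines $[k]\setminus\{x\}$, with control states $T_x$, victim function $v$, and transitions
$$\delta_x(q,a)=\delta(\delta(q,a),x).$$
These transitions stay within $T_x$. Indeed, extend a witness by a hit on another line or by a miss to a fresh block, and then by an access to $b$. By stability $b$ stays in $x$, and its new gap has one block. So the extension is again a witness.

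Every execution of $P_x$ is simulated by the original policy if we place a new block in $x$ and access it after every access. This adds one distinct block to each gap. Hence $P_x$ is $(l-1,M)$-bounded. ∎

For the upper bound we use a coarse form of LRU, which we call BUCKET($k,s$). Its control state is an ordered partition of all lines into nonempty segments of at most $s$ lines. Two adjacent segments are mergeable if neither is first and together they have at most $s$ lines. No control state contains a mergeable pair.

The victim is the least line of the first segment. An accessed line moves into a new last segment, and its old segment is deleted if empty. Then the first mergeable pair is merged until none remains. The recency property holds as before.

**Theorem 5** (Competitiveness: BUCKET($k,s$) vs LRU). BUCKET($k,s$) has at most $(2k/s+2)^k$ control states. It is

a) $(1,0)$-block-miss-competitive relative to LRU($k-s+1$), and

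b) $(s,0)$-miss-competitive relative to LRU($k$).

*Proof.* Apart from the first segment, any two adjacent segments have more than $s$ lines. So there are at most $2k/s+2$ segments, which bounds the number of control states.

a) Suppose that a previously accessed block $b$ is evicted. At least $k-s$ lines lie in later segments, and their blocks were accessed more recently than $b$. Together with the block that causes the eviction, these are $k-s+1$ distinct blocks. Thus the next access to $b$ also misses in LRU($k-s+1$), as does the first access to any block.

b) Split the sequence into periods, ending a period whenever the first segment is deleted. Every miss removes a line from that segment, so a period has at most $s$ misses.

Consider the first miss of a period. Its block either has not been accessed before, or was evicted in an earlier period after its last access. In the second case, all $k$ lines were accessed between that last access and the end of that period. In both cases LRU($k$) also misses. ∎

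Grouping lines by approximate age is a familiar technique, used for example in the bucketed LRU of [12]. We include Theorem 5 because it shows that Theorem 4 is tight for $r\le s$.

**Corollary 2** (Cost of a Ratio: Additional Lines). For $1\le r\le k$,
$$k\log\frac{k}{r+s}-O(k)\ \le\ \mathrm{bits}(k,l,r)\ \le\ k\log\frac ks+O(k).$$
In particular, $\mathrm{bits}(k,l,r)=k\log(k/s)\pm O(k)$ for all $1\le r\le s$.

*Proof.* The upper bound is Theorem 5. The lower bound is trivial for $l=2$. Otherwise let $t=l-2=k-s-1$. Theorem 4 and $t!\ge(t/e)^t$ give
$$\mathrm{bits}(k,l,r)\ge t\log\frac{k}{r+s}-t\log\frac kt-O(k).$$
The second term is $O(k)$. Replacing $t$ by $k$ in the first term increases it by at most $(s+1)\log(k/s)=O(k)$. ∎

Corollary 2 reveals a threshold. Suppose that $\beta\ge2$ bits per line are available. If $s\ge4k/2^\beta$, then ratio $1$ is attainable. If $s\le\gamma k/2^\beta$, for a suitable absolute constant $\gamma>0$, then every ratio is at least $\gamma k/2^\beta$. For constant $\beta$ and $l=k-o(k)$, the ratio $l$ of NMRU [1, Theorem 5] is therefore optimal up to a constant factor.

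Miss competitiveness behaves differently. For even $k$, Theorem 5b) achieves miss ratio $k/2$ relative to LRU($k$) with $\log6<3$ bits per line. By Corollary 1, block-miss ratio $k/2$ requires $(\frac12-o(1))\log k$ bits per line.

Table I collects our bounds.

*Table I. Bits per cache set needed for block-miss ratio $r$.*

| Relative to | Ratio | Bits | Source |
|---|---|---|---|
| LRU($k$) | $1\le r\le k$ | $(k-r)\log\frac{k}{\log(r+1)}\pm O(k)$ | Cor. 1 |
| LRU($k$) | any finite | at least $\frac k2-2\log(k+1)$ | Th. 1 |
| LRU($k-s+1$) | $1\le r\le s$ | $k\log\frac ks\pm O(k)$ | Cor. 2 |
| LRU($k-s+1$) | $s<r\le k$ | at least $k\log\frac kr-O(k)$ | Cor. 2 |
| LRU($l$) | any finite | at least $\frac{l(l-2)}{8k}-\log(k+1)$ | Th. 1 |

## VII. Related Work

Competitive analysis of paging goes back to Sleator and Tarjan [8]. Reineke and Grund [4] compare pairs of online policies, and Reineke et al. [5] compare the predictability of common ones. Guan et al. [2], [3] give quantitative analyses of NMRU and FIFO. The closest work is that of Kahlen and Reineke [1], who define block competitiveness, analyze it for these two policies, and integrate it into WCET analysis. These cache analyses concern given policies. We are not aware of earlier bounds on the block competitiveness of all policies of a given size.

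The finite-control model is used by Cañones, Köpf, and Reineke [7] to compare timing leakage, and by Vila et al. [6] to learn policies from hardware. Raghavan and Snir [9] study the memory of online algorithms, with total cost as the objective.

Finding a line that was not accessed recently resembles the missing-item problem for data streams [10], [11]. There, returning an item that has occurred is an error. A block-miss-competitive policy, however, may evict recently used blocks arbitrarily often, as long as no single block suffers too much. The extremal arguments in Theorems 2 and 4 concentrate these errors on one block.

## VIII. Conclusions

For deterministic, address-oblivious policies, we have determined the state needed for each block-miss ratio relative to LRU of the same associativity, up to a constant number of bits per line. NMRU has close to the best ratio for its size, and it is asymptotically within a factor of two of the fewest bits that permit any finite ratio. Substantially better guarantees require either a constant fraction of the state of LRU or additional lines.

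Our bounds are asymptotic and do not identify the best policy at small associativities such as 4 or 8. They count stored bits and not update logic. For $l<k$ and $r$ much larger than $k-l+1$, a gap remains in Corollary 2. It is also open whether randomization or access to addresses changes the trade-off.
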